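# Sample Average Approximation Can Overfit Budget Allocation Models with Transportation Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many scenarios the sample average approximation (SAA) needs to divide a budget among $n$ sites. When shortfalls are measured site by site, or over fixed regions, we show that the number does not depend on $n$, even with a robust weighted objective and stochastic dominance constraints. When resources can be shipped to demand areas after the scenario is revealed, no polylogarithmic number suffices in the worst case. For every large sample size $N$ we construct a transportation instance with $\exp((\ln N)^{2+o(1)})$ nodes, deterministic costs and random demands, on which the SAA fails almost completely. With probability 0.99 its solution is unique, has loss close to zero on the sample, and has true expected loss at least 0.99 on a scale from 0 to 1. The true optimal value is close to zero. A second construction shows that, at inverse polylogarithmic accuracy, $n^{1-\delta}$ scenarios do not suffice to make every SAA solution accurate, for any $\delta>0$. Both constructions encode the sample in the allocation by a Reed–Muller code and let the transportation problem act as the decoder.

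**Key Words:** Resource Allocation, Sample Average Approximation, Transportation Recourse, Stochastic Dominance, Sample Complexity, Locally Decodable Codes

## 1 Introduction

Many budgets are committed before the needs they must cover are known. Emergency supplies are stored ahead of a disaster, inventory is placed ahead of orders, and security grants are awarded ahead of threats. Planners usually draw scenarios and choose the allocation that performs best on them. This is the sample average approximation (SAA). Its standard guarantees ask for a number of scenarios proportional to the number of decision variables (Shapiro and Nemirovski (2005)).

Hu, Homem-de-Mello and Mehrotra (2011) apply the method to a budget model with $n$ sites, $m$ criteria and stochastic dominance constraints. They prove that about $(m+n)/\epsilon^2$ scenarios, up to logarithms, give accuracy $\epsilon$ for any bounded, convex and Lipschitz misallocation function. Their ten-site case study gives stable answers with about a hundred. Their misallocation function is the value of a very simple transportation problem, in which each site serves only itself. This raises the question of whether such structure removes the dependence on $n$.

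There is reason to hope for $\ln n$ in place of $n$, since stochastic mirror descent achieves this on the budget simplex (Nemirovski et al. (2009)). Strongly convex or regularized versions of the SAA also avoid covering number bounds (Liu and Tong (2024)). For general convex losses the plain SAA does not. Shalev-Shwartz et al. (2009) show that it can fail in dimension exponential in the sample size. Feldman (2016) reduces the dimension to linear, and Carmon et al. (2023) give a nearly matching upper bound. These examples use the freedom to design an arbitrary convex function, such as a maximum of affine functions indexed by codewords. Transportation costs are far more restricted. Sample bounds for them appear in work on inventory placement (Epstein and Ma (2024)) and Wasserstein barycenters (Dvinskikh (2022)). We know of no published lower bound for them that grows faster than $\ln n$.

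We prove three results.

1. For the misallocation function of Hu et al. (2011), $O(\epsilon^{-2}\ln(2a/\beta))$ scenarios suffice with confidence $1-\beta$, where $a$ is the number of vertices of the weight region (Theorem 1).
2. With transportation recourse, the unique SAA solution can have nearly the largest possible loss when $N=\exp((\ln n)^{1/2-o(1)})$, although an allocation with nearly zero loss exists. Here $n$ bounds the number of all nodes. This is our main result (Theorem 2).
3. At inverse polylogarithmic accuracy, some SAA solution can be inaccurate with $n^{1-\delta}$ scenarios, where $n$ counts sites. The unique solution can be inaccurate with $n^{1/2-\delta}$ scenarios, where $n$ counts all nodes (Theorem 3).

The last two are asymptotic worst-case statements, and the instance depends on $N$.

Several ideas come from other fields. Briët et al. (2019) show that slow uniform convergence of averages of smooth functions is tied to locally decodable codes. We use the decoding of polynomials along lines due to Beaver and Feigenbaum (1990). Our decoder represents a vector by a small translation of a probability measure, an idea related to the embedding of Godefroy and Kalton (2003). Widening a gap by taking products is in the spirit of Sahai and Vadhan (2003). Theorem 1 uses the histogram intersection kernel (Barla et al. (2003)). Our contribution is to carry out the decoding with a transportation problem, with a gap close to one, and to make the SAA select the codeword as its only optimum.

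Section 2 gives the models and Section 3 states the theorems. Section 4 presents the parts of the constructions. Sections 5 and 6 discuss consequences and limitations. All proofs are in Appendix A.

## 2 Definitions and Models

### 2.1 The Budget Allocation Problem with Transfers

An allocation is a point of $\mathcal X:=\{x\in\mathbb R^n_+:\|x\|_1\le1\}$. A scenario is a probability vector $A$ of risk shares on a finite set $\mathcal K$ of areas. Once $A$ is revealed, resources can be sent from site $j$ to area $k$ at a deterministic unit cost $c_{jk}\in[0,1]$. Each unit of uncovered risk costs 1. The misallocation is

$$M(x,A):=\min_{\varphi\ge0}\Big\{\sum_{j,k}c_{jk}\varphi_{jk}+1-\sum_{j,k}\varphi_{jk}\ :\ \sum_k\varphi_{jk}\le x_j,\ \ \sum_j\varphi_{jk}\le A_k\Big\}.\tag{2.1}$$

It takes values in $[0,1]$, and it is convex and 1-Lipschitz in $x$ for the $\ell_1$ norm. If sites and areas coincide, $c_{jj}=0$, and all other costs equal 1, then (2.1) is the semi-deviation $\sum_j(A_j-x_j)_+$ of Hu et al. (2011).

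A *transportation instance* consists of a cost matrix and a finitely supported distribution for $A$. Given independent scenarios $A^{(1)},\dots,A^{(N)}$, put

$$f(x):=E[M(x,A)],\qquad f_N(x):=\frac1N\sum_{l=1}^NM(x,A^{(l)}).$$

An *SAA solution* is a minimizer of $f_N$ over $\mathcal X$.

Suppose that the costs are 0 on the links of a bipartite graph $G$ and 1 elsewhere. We then write $U_G(x,A)$ for (2.1). Let $\Gamma(T)$ be the set of sites linked to a set $T$ of areas. The max-flow min-cut theorem gives

$$U_G(x,A)=\max_{T\subseteq\mathcal K}\ \big[A(T)-x(\Gamma(T))\big].\tag{2.2}$$

If $\|x\|_1=1$, this is also the smallest probability, over couplings of $x$ and $A$, that the coupled pair is not a link.

### 2.2 The Model with Dominance Constraints

With $m$ criteria, $A$ has one row of risk shares per criterion and $M(x,A)\in[0,1]^m$. Let $\mathcal P$ be the convex hull of probability vectors $w^1,\dots,w^a$. Let $y^1,\dots,y^q\in\mathcal X$ be benchmarks and let $\iota\ge0$ be a tolerance. The model of Hu et al. (2011) minimizes $z$ over $(z,x)\in\mathbb R\times\mathcal X$ subject to

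$$E[w^TM(x,A)]\le z,\qquad E\big[(w^TM(x,A)-\eta)_+-(w^TM(y^k,A)-\eta)_+\big]\le\iota\tag{2.3}$$

for all $w\in\mathcal P$, $\eta\in[0,1]$ and $k\le q$. Let $S^\epsilon$ be the feasible set when $\epsilon$ is added to each right-hand side. Let $S_N^0$ be the feasible set when expectations are replaced by sample averages.

## 3 Sample Size Analysis

### 3.1 Fixed Regions

Suppose that sites and areas coincide. Give each region $R\subseteq\{1,\dots,n\}$ a fixed weight $\varrho_R\ge0$, with $\sum_{R\ni j}\varrho_R=1$ for every $j$. For criterion $i$ define

$$M_i(x,A):=\sum_R\varrho_R\,\big(A_i(R)-x(R)\big)_+.\tag{3.1}$$

Regions consisting of single sites give the semi-deviation.

**Theorem 1** *Let $M$ be given by (3.1), and let $\epsilon>0$ and $\beta\in(0,1)$. If $N\ge300\,\epsilon^{-2}\ln(2a/\beta)$, then $P(S^{-\epsilon}\subseteq S^0_N\subseteq S^\epsilon)\ge1-\beta$.*

This is the conclusion of Theorem 1 in Hu et al. (2011), with no dependence on the numbers of sites, criteria or benchmarks.

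### 3.2 Transportation Recourse

General transfers change the picture, even with one criterion.

**Theorem 2** *For every $\gamma\in(0,1)$ there are constants $C$ and $N_0$ with the following property. For every $N\ge N_0$ and $\tau>0$ there is a transportation instance with at most*

$$\exp\big(C(\ln N)^2(\ln\ln N)^3\big)$$

*sites and areas such that:*

*(1) some $x^*\in\mathcal X$ has $M(x^*,A)\le\tau$ in every scenario;*

*(2) with probability at least $1-\gamma$, the SAA solution $\hat x$ is unique, $M(\hat x,A^{(l)})\le\tau$ for $l=1,\dots,N$, and $f(\hat x)\ge1-\gamma$.*

Thus, among networks with at most $n$ nodes, this failure occurs for each sample size from $N_0$ up to $\exp\big(c(\ln n)^{1/2}(\ln\ln n)^{-3/2}\big)$, where $c=c(\gamma)>0$.

A dominance constraint does not prevent it, even when the benchmark is the good allocation $x^*$.

**Corollary 1** *Let $0<\tau\le\iota\le\gamma<1/3$. Consider (2.3) for the instance of Theorem 2, with the single benchmark $x^*$. With probability at least $1-\gamma$, the sampled model has a unique optimal allocation, and this allocation violates a true dominance constraint by at least $1-3\gamma$.*

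If the accuracy is allowed to shrink slowly, the required sample size becomes polynomial.

**Theorem 3** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following hold for all large $N$, with $\epsilon:=(\ln N)^{-C}$.*

*(1) There is a transportation instance with costs in $\{0,1\}$, at most $N^{1+\delta}$ sites and at most $N^{2+\delta}$ areas in which, with probability at least $0.9$, some SAA solution has $f(\hat x)\ge\min f+\epsilon$.*

*(2) There is a transportation instance with at most $N^{2+\delta}$ sites and areas in which, with probability at least $0.9$, the SAA solution is unique and has $f(\hat x)\ge\min f+\epsilon$.*

By part (1), no bound of the form $n^{\alpha}\,\mathrm{poly}(1/\epsilon)$ with $\alpha<1$ covers all SAA solutions of all transportation instances with $n$ sites. The exponent of $n$ in the classical bound is therefore optimal for this class.

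## 4 Construction of the Instances

We design allocations that record how often each scenario was sampled, modulo a prime $p$. Scenario $i$ will be served well when its recorded count is nonzero, and badly otherwise. The difficulty is that each of very many counts must decide the fate of almost the whole budget.

### 4.1 Testers

A *tester* with $Q$ types and width $K$ over $\mathbb F_p$ consists of:

- a finite set $\Omega$ of *addresses*, with a probability vector $\pi$;
- a linear map $\lambda_\omega:\mathbb F_p^Q\to\mathbb F_p^K$ for each address $\omega$;
- for each $i\le Q$, a finite set $\mathcal K_i$, a probability vector $A^i$ on it, and a bipartite graph $G_i$ between $\Omega\times\mathbb F_p^K$ and $\mathcal K_i$.

For $h\in\mathbb F_p^Q$, let $x^h$ be the law of $(\omega,\lambda_\omega(h))$ when $\omega\sim\pi$. The tester has *thresholds* $(u_0,u_1)$ if, for all $h$ and $i$,

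$$h_i\ne0\ \Rightarrow\ U_{G_i}(x^h,A^i)\le u_0,\qquad\quad h_i=0\ \Rightarrow\ U_{G_i}(x^h,A^i)\ge u_1.$$

Its *size* is the largest of $|\Omega|,|\mathcal K_1|,\dots,|\mathcal K_Q|$.

The next proposition turns a tester into an instance. Small shipping costs make the SAA compute the encoding of its own sample.

**Proposition 1** *Suppose a tester has size $B$, width $K$ and thresholds $(0,u)$. Let $N\le Q$, $\gamma_0\in(0,1)$ and $0<\tau<1/(N+1)$. There is a transportation instance with at most $B(Np)^K$ sites and $(Q+1)B$ areas in which some allocation has loss at most $\tau$ in every scenario. With probability at least $1-(1-\gamma_0)^N-N/p!$, its SAA solution $\hat x$ is unique, has loss at most $\tau$ in every sampled scenario, and satisfies*

$$f(\hat x)\ge(1-\gamma_0)(1-N/Q)\,u.\tag{4.1}$$

*If uniqueness is dropped, the same holds for some SAA solution with $\tau=0$, costs in $\{0,1\}$, and at most $Bp^K$ sites.*

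### 4.2 Adjusting the Thresholds

Products of testers widen the gap between the thresholds.

**Lemma 1** *A tester of width 1, size $B$ and thresholds $(u,u+\epsilon)$ yields, for each $K$, a tester of width $K$, size $B^K$ and thresholds $(\zeta,1-2\zeta)$, where $\zeta:=e^{-K\epsilon^2/8}$.*

A central reserve moves the lower threshold to zero.

**Lemma 2** *A tester of size $B$ and thresholds $(u_0,u_1)$ yields one of the same width, size at most $B+1$, and thresholds $\big(0,(u_1-u_0)/(1+u_0)\big)$.*

### 4.3 Two Testers from Polynomials

Let $D<p$ and $Q\le\binom{D+d-1}{d-1}$. This binomial coefficient is the dimension of the space of homogeneous polynomials of degree $D$ in $d$ variables. No nonzero member of the space vanishes on all of $\mathbb F_p^d$, so point evaluations span its dual. Hence there are points $v_1,\dots,v_Q$ and members $g_1,\dots,g_Q$ with $g_i(v_j)=1\{i=j\}$. Put $g_h:=\sum_ih_ig_i$. For every $z\in\mathbb F_p^d$,

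$$s\mapsto g_h(z+sv_i)\ \text{ has degree at most }D,\text{ and its coefficient of }s^D\text{ is }h_i.\tag{4.2}$$

So $h_i$ can be read from every line in direction $v_i$, and these lines cover the space evenly.

Our first tester merges the resources along a line into a distribution on a lattice. That distribution is nearly a translate of the demand, and the translation vector encodes the polynomial in (4.2). The links allow only translations that encode polynomials of degree exactly $D$.

**Proposition 2** *Let $p\ge2D$ be a sufficiently large prime, and let $t:=p\lceil16\ln p\rceil$. For $Q$ and $d$ as above, there is a tester of width 1, size at most $p^dt(2t^2+1)^t$, and thresholds*

$$\Big(\frac3t,\ \frac3t+\frac1{100\sqrt t}\Big).$$

The second tester has a smaller gap, but it is much smaller.

**Proposition 3** *Let $p\ge3$ be prime and $D=p-1$. For $Q$ and $d$ as above, there is a tester of width 1, size at most $p^{d+6}$, and thresholds $\big(u,\,u+2/(3p^4)\big)$ for some $u\in[0,1]$.*

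## 5 Discussion

Mirror descent has expected error $O(\sqrt{\ln(n+1)/N})$ on every transportation instance with $n$ sites (Nemirovski et al. (2009)). On the instances of Theorem 2 this is $N^{-1/2+o(1)}$, while the SAA error stays close to one. The sample therefore contains enough information, and the failure comes from minimizing the sample objective exactly.

Theorem 2 also applies to barycenters with prescribed support. For $\|x\|_1=1$, the value (2.1) is the optimal transport cost from $x$ to $A$. Assign distance $1+c_{jk}$ to site $j$ and area $k$, and distance 2 to all other distinct pairs. This defines a metric whose 1-Wasserstein distance is $1+M(x,A)$. The solution we construct spends the whole budget, so it is the unique empirical 1-Wasserstein barycenter supported on the sites.

The results have limitations. The constants are large and the networks are designed to be bad, so we make no claim about typical data. Uniqueness holds by a small margin, and a solver stopped at a loose tolerance may return a better allocation. Finally, we do not determine the exact worst-case sample size at fixed accuracy. It lies between $\exp((\ln n)^{1/2-o(1)})$ and $n^{1+o(1)}$.

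## 6 Conclusions

The dependence on the number of sites disappears from the sample bound when shortfalls are measured over fixed regions. Once transfers are allowed, it cannot be made polylogarithmic even for the weakest accuracy requirement, and it is almost linear at inverse polylogarithmic accuracy. Whether a fixed accuracy can already require polynomially many scenarios remains open.

## A Proofs

### A.1 Proof of Theorem 1

Let $\Phi(x)$ be the function $(R,s)\mapsto1\{s<x(R)\}$ in the $L^2$ space of the product of $\varrho$ and Lebesgue measure on $[0,1]$. Then $\|\Phi(x)\|^2=\|x\|_1\le1$. Since $(b-c)_+=b-\min\{b,c\}$,

$$w^TM(x,A)=1-\langle\Phi(x),\Psi_w(A)\rangle,\qquad\Psi_w(A):=\sum_iw_i\Phi(A_i),\qquad\|\Psi_w(A)\|\le1.$$

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand (1991)) says that composing a class with a 1-Lipschitz function does not increase its Rademacher average. Together with linearity in $w$, it gives

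$$E\sup_{x,w,\eta}\frac1N\sum_l\sigma_l\big(w^TM(x,A^{(l)})-\eta\big)_+\le\frac1{\sqrt N}+E\max_{e\le a}\Big\|\frac1N\sum_l\sigma_l\Psi_{w^e}(A^{(l)})\Big\|.$$

Given the scenarios, each norm has mean at most $N^{-1/2}$ and changes by at most $2/N$ when one sign changes. It is therefore sub-Gaussian about its mean with variance proxy $1/N$. So the right side is at most $(2+\sqrt{2\ln a})/\sqrt N$.

Let $\Delta$ be the largest absolute sampling error among the $[0,1]$-valued functions $(w^TM(x,A)-\eta)_+$. Apply symmetrization and McDiarmid's inequality to each sign of the error. With probability at least $1-\beta$,

$$\Delta\le\frac{4+2\sqrt{2\ln a}+\sqrt{\ln(2/\beta)/2}}{\sqrt N}\le8.5\sqrt{\frac{\ln(2a/\beta)}N}\le\frac\epsilon2.$$

The benchmarks lie in $\mathcal X$, and $\eta=0$ covers the first constraint in (2.3). Thus every constraint has sampling error at most $2\Delta\le\epsilon$, which gives both inclusions. □

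### A.2 Proof of Proposition 1

*The instance.* For $i\ge1$, let $a_\omega(i)\in\{0,\dots,p-1\}^K$ represent $\lambda_\omega(e_i)$, where $e_i$ is the $i$th unit vector. Put $a_\omega(0):=0$. The sites are the pairs $(\omega,\ell)$ with $\ell\in\{0,\dots,N(p-1)\}^K$. The areas form the disjoint union of $\mathcal K_0:=\Omega$ and $\mathcal K_1,\dots,\mathcal K_Q$.

Scenario 0 is $A^0:=\pi$ on $\mathcal K_0$ and has probability $\gamma_0$. Each scenario $A^i$ with $i\ge1$ has probability $(1-\gamma_0)/Q$.

Link site $(\omega,\ell)$ to the area $\omega\in\mathcal K_0$ and to the neighbors of $(\omega,\ell\bmod p)$ in every $G_i$. A link from this site into $\mathcal K_i$, for $0\le i\le Q$, costs $\tau\theta_i(\omega,\ell)$, where

$$\theta_i(\omega,\ell):=\frac{\|\ell/N-a_\omega(i)\|_2^2}{Kp^2}\in[0,1].$$

All other costs equal 1, so we may assume that only links carry flow.

Let $U_i(x)$ be one minus the maximum flow on links in scenario $i$. Then $M(x,A^i)\ge U_i(x)$, and

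$$(1-\tau)U_i(x)+\tau\langle\theta_i,x\rangle\le M(x,A^i)\le U_i(x)+\tau\langle\theta_i,x\rangle.\tag{A.1}$$

The upper bound follows by using a maximum flow. For the lower bound, a flow of total value $Y$ leaves at most $1-Y$ of the budget unshipped. Its objective is thus at least $1-Y+\tau\langle\theta_i,x\rangle-\tau(1-Y)$, and $1-Y\ge U_i(x)$.

Let $x^*$ place mass $\pi_\omega$ at one site $(\omega,\ell)$ with $\ell\equiv\lambda_\omega(1,\dots,1)$, for each $\omega$. Then $U_i(x^*)=0$ for every $i\ge0$, so its loss is always at most $\tau$.

*The sample.* Let $i_1,\dots,i_N$ be the sampled types. Assume that type 0 occurs and that no other type occurs $p$ or more times. This fails with probability at most

$$(1-\gamma_0)^N+Q\binom NpQ^{-p}\le(1-\gamma_0)^N+N/p!.$$

For $i\ge1$, let $h_i$ be the count of type $i$ modulo $p$. Then $h_i\ne0$ exactly when type $i$ was sampled. Define

$$\hat\ell_\omega:=\sum_la_\omega(i_l)\equiv\lambda_\omega(h)\pmod p,$$

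and let $\hat x$ place mass $\pi_\omega$ at $(\omega,\hat\ell_\omega)$.

We have $U_i(\hat x)=0$ for each sampled type, so its loss there is at most $\tau$. Each unsampled type has $U_i(\hat x)\ge u$, which proves (4.1).

*Uniqueness.* Put $\bar\theta:=N^{-1}\sum_l\theta_{i_l}$. Expanding the square around the mean gives

$$\bar\theta(\omega,\ell)=b_\omega+\frac{\|\ell-\hat\ell_\omega\|_2^2}{N^2Kp^2},\qquad b_\omega:=\bar\theta(\omega,\hat\ell_\omega)\in[0,1].$$

By (A.1), $f_N(\hat x)=\tau\sum_\omega b_\omega\pi_\omega$. For $x\in\mathcal X$, let $x_\omega$ be its total mass at address $\omega$. Then $U_0(x)=\sum_\omega(\pi_\omega-x_\omega)_+$, so $\sum_\omega b_\omega(x_\omega-\pi_\omega)\ge-U_0(x)$. Since type 0 occurs, (A.1) yields

$$f_N(x)-f_N(\hat x)\ge\Big(\frac{1-\tau}N-\tau\Big)U_0(x)+\tau\sum_{\omega,\ell}x(\omega,\ell)\frac{\|\ell-\hat\ell_\omega\|_2^2}{N^2Kp^2}.$$

The first coefficient is positive. So the right side is nonnegative, and it vanishes only if $x_\omega\ge\pi_\omega$ for all $\omega$ and all mass is on the labels $\hat\ell_\omega$. The budget constraint then forces $x=\hat x$.

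For the last assertion, use the sites $\Omega\times\mathbb F_p^K$ and set $\tau=0$. Then $f_N(x^h)=0$, so $x^h$ is an SAA solution, and it satisfies (4.1). □

### A.3 Proofs of Lemmas 1 and 2

*Lemma 1.* Use $K$ independent addresses and their $K$ labels. The encoded allocation becomes $(x^h)^{\otimes K}$. Take $(A^i)^{\otimes K}$ as the demand. Link a tuple of sites to a tuple of areas when at most $(u+\epsilon/2)K$ coordinate pairs fail to be links of $G_i$.

If $h_i\ne0$, use an optimal coupling independently in each coordinate. By Hoeffding's inequality, the tuples are unlinked with probability at most $e^{-K\epsilon^2/2}\le\zeta$.

If $h_i=0$, use (2.2) to choose $T$ with $A^i(T)-x^h(\Gamma(T))\ge u+\epsilon$. Let $X$ count the area coordinates in $T$, and let $Y$ count the site coordinates in $\Gamma(T)$. At least $X-Y$ coordinate pairs are not links. Under any coupling, $X$ and $Y$ are each binomial. So, with probability at least $1-2\zeta$,

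$$X>K\big(A^i(T)-\epsilon/4\big)\quad\text{and}\quad Y<K\big(x^h(\Gamma(T))+\epsilon/4\big).$$

In that event $X-Y>(u+\epsilon/2)K$, and the tuples are unlinked. □

*Lemma 2.* Put $\beta:=u_0/(1+u_0)$ and multiply $\pi$ and each $A^i$ by $1-\beta$. Add an address of mass $\beta$, with the zero linear map, whose sites are linked to all areas. Add to each $\mathcal K_i$ an area of mass $\beta$ linked to all sites.

In (2.2), a set containing the new area gives a nonpositive value. Any other nonempty set has the new address among its neighbors. An old value $U$ therefore becomes

$$\big((1-\beta)U-\beta\big)_+=\frac{(U-u_0)_+}{1+u_0}.\qquad\square$$

### A.4 Proof of Proposition 2

*Step 1: words.* Let $L:=\lceil16\ln p\rceil$. There is a map $\chi:\mathbb F_p\to\{\pm1\}^L$ whose values differ pairwise in at least $L/4$ places. Indeed, under a random choice each pair fails with probability at most $e^{-L/8}\le p^{-2}$.

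For a polynomial $P$ of degree at most $D$, define $b(P)\in\{\pm1\}^t$ by $b(P)_{(s,l)}:=\chi(P(s))_l$. Call this word *accepted* if the coefficient of $s^D$ is nonzero, and *rejected* otherwise. Distinct polynomials differ at $p-D\ge p/2$ or more points, so their words differ in at least $t/8$ places. Hence

$$\langle b,b'\rangle\le3t/4\qquad\text{for rejected }b\text{ and accepted }b'.\tag{A.2}$$

*Step 2: a mixture that is nearly a translate.* Let $\nu$ be the law on $\mathbb Z^t$ with $\nu(r)\propto e^{-\|r\|_1/t}$. Its coordinates are independent and symmetric, and they satisfy

$$P(r_\alpha=0)=\tanh\frac1{2t}\le\frac1{2t},\qquad E[r_\alpha^2]=\frac1{2\sinh^2(1/(2t))}\le2t^2,\qquad P(|r_\alpha|>t^2)\le e^{-t}.$$

Given $b\in\{\pm1\}^t$, draw $r\sim\nu$, choose a coordinate $\alpha$ uniformly, and replace $r_\alpha$ by $b_\alpha|r_\alpha|$. Call the resulting law $\mu_b$. Put

$$S(r):=\sum_\alpha b_\alpha\,\mathrm{sgn}(r_\alpha),\qquad Z(r):=\#\{\alpha:r_\alpha=0\}.$$

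With respect to $\nu$, the law $\mu_b$ has density $1+S/t$. The law $\nu_b$ of $r+b$ has density $e^{(S-Z)/t}$.

We have $|S-Z|\le t$, and $|e^s-1-s|\le s^2$ for $|s|\le1$. Also $E[S^2]\le t$, $E[Z]\le1/2$ and $E[Z^2]\le t/2$, while $E[SZ]=0$ by symmetry. Therefore

$$2\,d_{TV}(\mu_b,\nu_b)\le\frac{E[Z]}t+\frac{E[(S-Z)^2]}{t^2}\le\frac2t.$$

Let $\tilde\nu$ be $\nu$ conditioned on the box $\mathcal B:=\{r:\|r\|_\infty\le t^2\}$, whose complement has probability at most $te^{-t}\le1/t$. Define $\tilde\mu_b$ like $\mu_b$, starting from $\tilde\nu$. Then

$$d_{TV}(\tilde\nu,\nu)\le1/t,\qquad d_{TV}(\tilde\mu_b,\nu_b)\le2/t.\tag{A.3}$$

*Step 3: a graph that recognizes accepted words.* Let $H$ link a site $r\in\mathbb Z^t$ to an area $r'\in\mathcal B$ when $r-r'$ is an accepted word.

Suppose $b$ is accepted. Every set $T$ of areas has $T+b\subseteq\Gamma(T)$, so $\nu(T)\le\nu_b(\Gamma(T))$. By (2.2) and (A.3),

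$$U_H(\tilde\mu_b,\tilde\nu)\le3/t.\tag{A.4}$$

Suppose $b$ is rejected, and take $T:=\{r\in\mathcal B:\langle b,r\rangle\le0\}$. By (A.2), $\Gamma(T)\subseteq\{r:\langle b,r\rangle\le3t/4\}$. Let $W:=\langle b,r\rangle$ with $r\sim\nu$. Since $\langle b,r+b\rangle=W+t$, equations (2.2) and (A.3) give

$$U_H(\tilde\mu_b,\tilde\nu)\ge P(W\le0)-P(W\le-t/4)-3/t.$$

The mass function of $W$ is a convolution of symmetric log-concave sequences, so it is symmetric and unimodal. Its variance is at most $2t^3$. Put $k:=\lceil t/4\rceil$ and $k':=\lceil2t^{3/2}\rceil\le3t^{3/2}$. Chebyshev's inequality and symmetry give $P(-k'<W\le0)\ge1/4$. Unimodality then gives

$$P(-t/4<W\le0)=P(-k<W\le0)\ge\frac k{4k'}\ge\frac1{48\sqrt t}.$$

For sufficiently large $t$, it follows that

$$U_H(\tilde\mu_b,\tilde\nu)\ge\frac3t+\frac1{100\sqrt t}.\tag{A.5}$$

*Step 4: the tester.* An address is $\omega=(z,s,l,r)$, with independent components. Here $z\in\mathbb F_p^d$, $s\in\mathbb F_p$ and $l\le L$ are uniform, and $r\sim\tilde\nu$. Set $\lambda_\omega(h):=g_h(z)$.

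For a site $(\omega,y)$, let $\rho(\omega,y)$ be $r$ with coordinate $(s,l)$ replaced by $\chi(y)_l\,|r_{(s,l)}|$. Let $\mathcal K_i:=\mathbb F_p^d\times\mathcal B$, and let $A^i$ be the product of the uniform law and $\tilde\nu$. In $G_i$, link $(\omega,y)$ to $(z-sv_i,r')$ whenever $H$ links $\rho(\omega,y)$ to $r'$. The size is as claimed.

The point $z_0:=z-sv_i$ is uniform and independent of $(s,l,r)$. Thus $G_i$ splits into disjoint parts indexed by $z_0$, each with supply and demand $p^{-d}$. In part $z_0$, the label under $x^h$ is $P(s)$, where $P(s):=g_h(z_0+sv_i)$. So $\rho$ has conditional law $\tilde\mu_{b(P)}$. Sites in this part with equal $\rho$ have the same neighbors and can be merged. Hence

$$U_{G_i}(x^h,A^i)=E_{z_0}\big[U_H(\tilde\mu_{b(P)},\tilde\nu)\big].$$

By (4.2), all these words are accepted if $h_i\ne0$, and all are rejected if $h_i=0$. Now apply (A.4) and (A.5). □

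### A.5 Proof of Proposition 3

For integers $k$, let $\phi(k):=k^2+1\{p\mid k\}$. Its second differences $\kappa_k:=\phi(k+1)-2\phi(k)+\phi(k-1)$ lie in $\{0,2,3\}$. Put

$$\kappa:=\sum_{k=1}^{p^2}\kappa_k\le3p^2,\qquad\psi(j):=\sum_{k=1}^{p^2}\kappa_k|j-k|.$$

On $\{0,\dots,p^2\}$, the function $\psi-2\phi$ has zero second differences, so it is affine.

An address is $\omega=(z,s,\xi_0,\xi_1,e,k)$, with independent components. Here $z\in\mathbb F_p^d$, $s,\xi_0,\xi_1\in\mathbb F_p$ and $e\in\{0,\dots,p-1\}$ are uniform, and $k\in\{1,\dots,p^2\}$ has probability $\kappa_k/\kappa$. Set $\lambda_\omega(h):=g_h(z)$.

Write $[\cdot]$ for the residue in $\{0,\dots,p-1\}$. In $G_i$, link $(\omega,y)$ only to the area $(z_0,\xi_0,\xi_1,k,I)$, where

$$z_0:=z-sv_i,\qquad I:=1\{e<[y+\xi_0+\xi_1s]\}.$$

Under $A^i$, give $(z_0,\xi_0,\xi_1,k)$ the law it has under $\pi$, and let $I=1$ with conditional probability $k/p^2$. The size is at most $p^{d+6}$.

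Under $x^h$, the conditional probability of $I=1$ is $J/p^2$, where

$$J:=\sum_{s\in\mathbb F_p}\big[g_h(z_0+sv_i)+\xi_0+\xi_1s\big].$$

Each site has one link, and $k$ is independent of $J$. So

$$U_{G_i}(x^h,A^i)=\frac{E|J-k|}{p^2}=\frac{E[\psi(J)]}{\kappa p^2}.$$

Given $z_0$, the summands of $J$ are uniform and pairwise independent. Thus $E[J]$ and $E[J^2]$ depend only on $p$.

In $\mathbb F_p$, the sum $\sum_ss^j$ is 0 for $0\le j<p-1$ and is $-1$ for $j=p-1$. By (4.2), $J\equiv-h_i\pmod p$. Hence

$$U_{G_i}(x^h,A^i)=u+\frac{2}{\kappa p^2}\,1\{h_i=0\}$$

for a number $u\in[0,1]$ that depends only on $p$. Since $\kappa\le3p^2$, the claim follows. □

### A.6 Proofs of Theorem 2 and Corollary 1

Decreasing $\tau$ if necessary, assume $\tau<1/(N+1)$. Choose

$$D:=\lceil\log_2(4N/\gamma)\rceil,\qquad d:=D+1,\qquad Q:=2^D\le\binom{2D}D,$$

and a prime $p\in[2D,4D]$. In Proposition 2 we then have $t=O(D\ln D)$, and the size $B$ satisfies $\ln B=O(D\ln^2D)$.

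Apply Lemma 1 with $K:=\lceil80000\,t\ln(16/\gamma)\rceil$, so that $\zeta\le\gamma/16$. Then apply Lemma 2. The result has size at most $B^K+1$ and thresholds $(0,u)$, where

$$u=\frac{1-3\zeta}{1+\zeta}\ge1-\frac\gamma4.$$

Apply Proposition 1 with $\gamma_0:=\gamma/4$. Since $p\ge2\log_2N$, its failure probability is below $\gamma$ for large $N$. By (4.1),

$$f(\hat x)\ge(1-\gamma/4)^3\ge1-\gamma.$$

The logarithm of the number of sites and areas is

$$O\big(K(\ln B+\ln(Np))+D\big)=O_\gamma(D^2\ln^3D)=O_\gamma\big((\ln N)^2(\ln\ln N)^3\big).$$

This proves Theorem 2.

For the corollary, $\hat x$ has loss at most $\tau\le\iota$ in every sampled scenario. It therefore satisfies all sampled dominance constraints and remains the unique optimal allocation. Its true violation at $\eta=0$ is $f(\hat x)-f(x^*)-\iota\ge1-3\gamma$. □

### A.7 Proof of Theorem 3

Let $\Lambda:=\ln N$ and choose a prime $p\in[\Lambda^{1+4/\delta},\,2\Lambda^{1+4/\delta}]$. Let $d$ be the least integer with $(p/\Lambda)^{d-1}\ge2N$. For large $N$ we have $2\le d\le\Lambda$, so

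$$\binom{p+d-2}{d-1}\ge(p/d)^{d-1}\ge2N.$$

We may thus use Proposition 3 with $Q:=2N$.

The choice of $p$ gives $p\le(p/\Lambda)^{1+\delta/4}$. Minimality of $d$ then gives $p^{d-2}\le(2N)^{1+\delta/4}$. After Lemma 2, the tester has thresholds $(0,1/(3p^4))$. For large $N$ its size satisfies

$$B\le p^8(2N)^{1+\delta/4}+1\le N^{1+\delta/2}.$$

Apply both versions of Proposition 1 with $\gamma_0:=1/2$, taking $\tau:=N^{-2}$ in the version with uniqueness. The failure probability tends to zero. The number of areas is at most $(2N+1)B$. The number of sites is at most $Bp$ without uniqueness and $BNp$ with it. These meet the stated bounds for large $N$.

In both cases,

$$f(\hat x)-\min f\ge\frac1{12p^4}-N^{-2}\ge(\ln N)^{-C}$$

for large $N$, with $C:=5+16/\delta$. □
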